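# The Minimax Dynamic Regret with Switching Cost in Every Normed Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whether a switching cost makes online decision making harder has been studied for particular costs, mostly in Euclidean space. We answer the question for every convex decision set, every norm, and every switching cost $\phi(\|x_t-x_{t-1}\|)$ with $\phi$ concave. This includes fixed fees, proportional costs and their mixtures. For Lipschitz convex losses, the minimax dynamic regret over $T$ rounds is

$$\tilde\Theta\Big(\sup_{\gamma}\ \min\Big\{\gamma T,\ \sqrt{T\,\gamma\,(\gamma+\phi(\gamma))\,m_D(\gamma)}\Big\}\Big),$$

where $m_D(\gamma)$ is a sequential shattering dimension of the paths of length at most $D$. The upper and lower bounds differ by a power of $\log T$, with no dependence on the dimension, the norm, $\phi$ or $D$. The formula determines when switching is free. If $m_D(\gamma)$ grows like $\gamma^{-p}$, the cost $\|x_t-x_{t-1}\|^\sigma$ leaves the regret exponent unchanged exactly when $\sigma\ge\min\{1,p-1\}$. We also determine the rate for every $0\le\sigma\le2$ when the loss is seen before the decision, and we extend the formula to online regression.

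**Keywords:** online decision making, dynamic regret, switching cost, online convex optimization, sequential fat-shattering dimension.

## 1 Introduction

Online decision making is commonly studied in two settings, which differ in the order of events within a round.

- In Online Algorithms (OA), the learner sees the current loss function and then decides.
- In Online Convex Optimization (OCO), the learner decides and then sees the loss function.

In either setting, changing a decision may have a price. Zhao et al. [1] considered the price $\|x_t-x_{t-1}\|^\sigma$ with $1\le\sigma\le2$, and compared the learner with the best sequence of path length at most $D$. They asked whether this price makes the problem harder. For OCO they concluded that it does not, since the rate remains $\sqrt{TD}+\sqrt T$.

That conclusion treats the geometry of the decision set as a constant. It also leaves out costs under which small adjustments are relatively expensive, such as a fee for each reconfiguration. Two questions remain.

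- *For a given decision set and switching cost, what is the best possible dynamic regret?*
- *When does the switching cost make the problem harder, and when does seeing the loss first help?*

We answer both in terms of one combinatorial quantity $m_D(\gamma)$. Without a switching cost, scale $\gamma$ contributes $\sqrt{T\gamma^2m_D(\gamma)}$ to the regret, capped at $\gamma T$. A concave switching cost $\phi$ replaces one of the two factors of $\gamma$ by $\gamma+\phi(\gamma)$. Up to logarithms, it has no other effect. Our contributions are the following.

- We prove this formula for every decision set and norm (Theorems 1 and 2). The method need not know $D$, and the lower bound loses only an absolute constant.
- For the costs $\|x_t-x_{t-1}\|^\sigma$, we show that OA and OCO have the same rate when $\sigma\le1$. When $1<\sigma\le2$, the per-round regret of OA is the $\sigma$-th power of that of OCO (Theorem 3).
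- We locate the threshold at which switching stops being free, compute the rates for $\ell_p$ balls, and characterize online regression with switching cost (Corollaries 1–3).

Section 2 discusses earlier work, and Section 3 fixes the model. Section 4 introduces the dimension and the algorithm. Section 5 states the bounds, Section 6 applies them, and Section 7 concludes. The proofs follow the references.

## 2 Related work

### 2.1 Competitive ratio and regret

The relation between these two criteria is studied in [2, 3]. For convex losses and a norm as switching cost, the competitive ratio in dimension $d$ is $O(d)$ [4], and it was recently shown to be $\Omega(d)$ in every norm [5]. Regret, in contrast, depends strongly on the norm and on the decision set.

### 2.2 Dynamic regret and switching cost

Dynamic regret goes back to [6]. With the Euclidean norm as switching cost, its optimal rate is $\sqrt{T(1+D)}$ in both OA and OCO [1, 7, 8]. With the squared Euclidean norm, OA admits regret $O(1+D)$ [9].

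A fixed fee per switch does not change the rate for finitely many experts [10, 11]. For Euclidean OCO with $S$ expected switches, Sherman and Koren [12] prove a static regret lower bound of $\Omega(T/S)$. Agarwal et al. [13] prove an upper bound of $\tilde O(\sqrt T+\sqrt d\,T/S)$. Mhaisen and Iosifidis [14] obtain dynamic regret $\tilde O(T^{2/3}(1+D)^{1/3})$ under a fixed fee, for smooth losses and with dimension-dependent constants. These are the closest earlier results. They concern the Euclidean norm, and they do not determine the rate of a given decision set.

### 2.3 Sequential complexities

Without a switching cost, static minimax regret is governed by sequential fat-shattering dimension and martingale type [15, 16]. We use several ideas from this literature and its neighbors.

- Our dimension is a version for paths of the gapped dimension of Jia, Polyanskiy and Rakhlin [17].
- Lemma 1 adapts the expert construction of [15, 18]. Lemma 2 uses sequential symmetrization and offset chaining [15, 19].
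- The reduction to a Bayesian problem follows [20, 21].
- The lower bound repeats random losses in blocks, as in [11, 12].
- The binary decomposition of time is that of [22]. Unbiased random sequences are used in [23] to relate switching regret to dynamic regret.

The new ingredient is a way to make rare, amplified moves inside the zonoid of a posterior distribution. Lemmas 4 and 5 bound the price of these moves at all scales.

## 3 Preliminaries

### 3.1 Online algorithms and online convex optimization

An adversary fixes the losses $f_1,\dots,f_T$ in advance. The learner, which may randomize, chooses a starting point $x_0\in\mathcal X$ and then plays $x_1,\dots,x_T\in\mathcal X$. In OA, $x_t$ may depend on $f_1,\dots,f_t$. In OCO, it may depend only on $f_1,\dots,f_{t-1}$.

### 3.2 Dynamic regret with switching cost

Let $\mathcal L_D^T=\{y\in\mathcal X^T:\sum_{t=2}^T\|y_t-y_{t-1}\|\le D\}$, and put $y_0=y_1$. For a cost function $\phi$, the regret is

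$$\mathbb E\sum_{t=1}^T\big[f_t(x_t)+\phi(\|x_t-x_{t-1}\|)\big]-\inf_{y\in\mathcal L_D^T}\sum_{t=1}^T\big[f_t(y_t)+\phi(\|y_t-y_{t-1}\|)\big].$$

Its minimax values in the two settings are denoted by $\mathcal R^{\rm OA}\le\mathcal R^{\rm OCO}$.

### 3.3 Notations and assumptions

The norm $\|\cdot\|$ on $\mathbb R^d$ is arbitrary. Its unit ball is $B$ and its dual norm is $\|\cdot\|_*$. We put $L=\log_2(4T)$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants, and $\tilde O$ and $\tilde\Theta$ also hide powers of $L$.

**Assumption 1.** The set $\mathcal X$ is compact and convex, with diameter $1$. Each $f_t:\mathcal X\to\mathbb R$ is convex and $1$-Lipschitz.

This assumption holds throughout. For diameter $R$ and Lipschitz constant $G$, replace $D$ by $D/R$ and $\phi(r)$ by $\phi(Rr)/(GR)$, and multiply the regret by $GR$. We do not assume smoothness, and our lower bounds use nonsmooth losses.

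## 4 Dynamic regret with concave switching cost

### 4.1 Formulation

A *concave cost* is a nondecreasing concave function $\phi$ on $[0,\infty)$ with $\phi(0)=0$. It may jump at zero. Examples are $0$, $r^\sigma$ for $0<\sigma\le1$, and the fixed fee $\mathbf 1\{r>0\}$, which we write as $r^0$. We always put

$$\psi(r)=r+\phi(r).$$

Every concave cost, including $\psi$, is subadditive, and $\phi(r)/r$ is nonincreasing. Hence, for $a\ge0$ and $r>0$,

$$\min\{a,r\}\frac{\phi(r)}r\ \le\ \phi(a)\ \le\ \phi(r)+a\frac{\phi(r)}r.\tag{1}$$

**Definition 1.** A *$\gamma$-tree* of depth $n$ is a complete binary tree whose internal nodes carry labels $(g,\alpha,\omega)$ with $\|g\|_*\le1$, $\alpha\in\mathbb R$ and $\omega\ge\gamma$. It is *shattered* if every branch $\epsilon\in\{\pm1\}^n$ has a witness $y\in\mathcal L_D^n$ such that

$$\omega_i\le\epsilon_i\big(\langle g_i,y_i\rangle-\alpha_i\big)\le3\omega_i\qquad(i=1,\dots,n),$$

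where $(g_i,\alpha_i,\omega_i)$ is the $i$-th label on the branch. The dimension $m_D(\gamma)$ is the supremum of the depths of shattered $\gamma$-trees. We define

$$\Lambda=\sup_{0<\gamma\le1/2}\min\Big\{\gamma T,\ \sqrt{T\gamma\,\psi(\gamma)\,m_D(\gamma)}\Big\}.\tag{2}$$

The dimension is nonincreasing in $\gamma$. For $\gamma\le1/2$, take two points of $\mathcal X$ at distance $2\gamma$, and use a functional that norms their difference at every node. This *two-point tree* shows that

$$m_D(\gamma)\ge1+\lfloor D/(2\gamma)\rfloor,\qquad\text{and so}\qquad\Lambda\ge\tfrac12\min\big\{T,\sqrt{\psi(1)T}\big\}\ge\tfrac12\sqrt T.\tag{3}$$

### 4.2 Relation to earlier formulations

- **The cost.** Concave costs contain the case $\sigma=1$ of [1] and the fixed fee of [14]. Theorem 3 treats the remaining range $1<\sigma\le2$ of [1].
- **The dimension.** If the upper limit $3\omega_i$ is dropped, Definition 1 becomes the usual sequential fat-shattering dimension, applied to paths. Either dimension may be used in (2), at the price of a factor $O(\sqrt L)$. This is shown after Lemma 1.

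### 4.3 Algorithm

By the minimax theorem, it suffices to handle a known, finitely supported prior on the losses and the comparator $y\in\mathcal L_D^T$. Let $\mathcal H_t$ be the $\sigma$-field generated by $f_1,\dots,f_t$. Define the posterior mean and the *posterior zonoid* by

$$X_t=\mathbb E[y_t\mid\mathcal H_t],\qquad Z_t=\big\{\mathbb E[\zeta\,(y_t-X_t)\mid\mathcal H_t]:\ \zeta\text{ a random variable with }|\zeta|\le1\big\}.$$

The set $Z_t\subseteq B$ is compact, convex and symmetric. Its support function at a fixed $g$ is

$$|g|_t=\mathbb E\big[\,|\langle g,y_t-X_t\rangle|\ \big|\ \mathcal H_t\big].$$

By Jensen's inequality, playing $X_t$ has expected operating cost at most that of $y_t$. However, $X_t$ moves too often. Lemma 3 shows that the comparison survives if mean-zero noise from $\frac14Z_t$ is added. A move that is small relative to $Z_t$ can therefore be skipped with probability $1-q$ and multiplied by $1/q$ otherwise.

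Let $\ell(s)$ be the largest power of two dividing $s$. Given an accuracy $\beta\le1/2$, set

$$K=\lceil\log_2(1/\beta)\rceil,\qquad M=(K+1)(\lfloor\log_2T\rfloor+1),$$

$$u_k=2^{-k},\qquad r_k=\beta/u_k,\qquad q_k=\min\{1,48Mu_k\}\qquad(0\le k\le K).$$

Let $\Pi$ be a fixed nearest-point map onto $\mathcal X$.

**Algorithm 1: Sparse posterior tracking for OA.** Draw independent coins $\xi_{s,k}\sim\mathrm{Bernoulli}(q_k)$, and start at $x_0=X_0$. In round $t$, observe $f_t$ and do the following.

1. *Split the increment.* Put $\Delta_t=X_t-X_{t-\ell(t)}$ and $P_{t,-1}=\Delta_t$. For $0\le k\le K$, let $P_{t,k}$ be a point of $u_kZ_t$ nearest to $\Delta_t$, and put $w_{t,k}=P_{t,k-1}-P_{t,k}$.
2. *Discard small pieces.* Keep the piece $(t,k)$ only if $\|w_{t,k}\|>8\beta$.
3. *Test the live pieces.* A kept piece $(s,k)$ is *live* if $s\le t<s+\ell(s)$. It *fails*, permanently, if at some time $t$ when it is live we have $Z_s\not\subseteq4Z_t+4r_kB$.
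4. *Set the multipliers.* For a live piece, put $\mu_{s,k,t}=1$ if it has failed, and $\mu_{s,k,t}=\xi_{s,k}/q_k$ if it has not. All other multipliers are zero.
5. *Play* $x_t=\Pi(Y_t)$, where $Y_t=X_0+\sum_{s,k}\mu_{s,k,t}\,w_{s,k}$.

For OCO, the same decisions are played one round later. The worst-case method comes from the minimax theorem, and we make no claim that it is computationally efficient.

## 5 Theoretical analysis

### 5.1 New bounds for dynamic regret with switching cost

Our upper bound charges the learner the larger cost $\psi$ and lets the comparator move for free.

**Theorem 1.** *For every concave cost there is a randomized OCO method, not depending on $D$, such that for all $D\ge0$, all loss sequences and all $y\in\mathcal L_D^T$,*

$$\mathbb E\sum_{t=1}^T\big[f_t(x_t)+\psi(\|x_t-x_{t-1}\|)\big]-\sum_{t=1}^Tf_t(y_t)\ \lesssim\ L^{9/2}\Lambda.$$

The next theorem shows that this is optimal on every decision set, up to the logarithmic factor.

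**Theorem 2.** *For every concave cost, $\mathcal R^{\rm OCO}\gtrsim\Lambda$. If $\phi(1)\ge1$, then also $\mathcal R^{\rm OA}\gtrsim\Lambda$. Both bounds hold even if the comparator is charged $\psi$ instead of $\phi$.*

**Remark 1.** Thus $\mathcal R^{\rm OCO}=\tilde\Theta(\Lambda)$, whether or not the comparator pays for switching. Let $\Lambda_0$ be the value of (2) for $\phi=0$. It gives the minimax dynamic regret without switching cost in every normed space.

The two settings separate when the cost is superlinear.

**Theorem 3.** *Let $\phi(r)=r^\sigma$ with $1<\sigma\le2$. Then*

$$\Lambda_0\lesssim\mathcal R^{\rm OCO}\lesssim L^{9/2}\Lambda_0,\qquad T(\Lambda_0/T)^\sigma\lesssim\mathcal R^{\rm OA}\lesssim L^4\,T(\Lambda_0/T)^\sigma.$$

### 5.2 Insights

**A switching cost acts as a delay that depends on the scale.** A move of size $\gamma$ needs at least $\phi(\gamma)/\gamma$ rounds to pay for itself. At scale $\gamma$, the adversary can therefore repeat a random loss about $\psi(\gamma)/\gamma$ times without being exploited. This multiplies the regret at that scale by $\sqrt{\psi(\gamma)/\gamma}$. Theorem 1 shows that no adversary does substantially better.

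**The conclusion of [1] extends to every geometry, but not to $\sigma<1$.** For $\sigma\ge1$ the delay is bounded at all scales, so switching is free in OCO up to logarithms. For $\sigma<1$ the delay grows at fine scales, and it matters whenever those scales have large dimension.

**Among the costs $r^\sigma$, seeing the loss first helps only when $\sigma>1$.** For $\sigma\le1$, reacting to the current loss costs at least as much as it saves in that round. For $\sigma>1$, small reactions are profitable.

## 6 Case studies

In this section $\phi(r)=r^\sigma$ with $0\le\sigma\le1$, unless stated otherwise. The rates in Corollaries 1 and 2 hold for both OA and OCO. Setting $\sigma=1$ in them also gives the OCO rate without switching cost. Their hidden factors may depend on $p$.

**Corollary 1 (when switching is free).** *Let $p>0$. Consider problems indexed by $T$ with $m_D(\gamma)=\tilde\Theta(\gamma^{-p})$ for $1/T\le\gamma\le1/2$. Their minimax regret is*

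$$\tilde\Theta\Big(T^{\max\{1/2,\ 1-1/(p+1-\sigma)\}}\Big).$$

*The exponent equals the one without switching cost if and only if $\sigma\ge\min\{1,p-1\}$.*

A fixed fee therefore moves the boundary of $\sqrt T$ regret from $p=2$ to $p=1$.

**Corollary 2 ($\ell_p$ balls).** *Let $\mathcal X=\frac12B$ in $\ell_p^d$, with $2\le p<\infty$ and $D\le T-1$. The minimax regret is*

$$\tilde\Theta\Big(\min\Big\{\sqrt{T(1+D)\,d^{\,1-(1+\sigma)/p}},\ \ T\Big(\frac{1+D}T\Big)^{1/(p+1-\sigma)}\Big\}\Big).$$

For $p=2$ and $\sigma=1$ this agrees with [8]. For $p=2$, $\sigma=0$ and $D=0$, the first term agrees with the upper bound implied by [13].

The formula also applies to comparator classes that are not convex. Let $\mathcal Y\subseteq[0,1]^d$ be a finite class of functions on $d$ instances, with sup-norm diameter $1$. In *online regression*, the learner holds a predictor $x_t\in\operatorname{conv}\mathcal Y$ and pays $\phi(\|x_t-x_{t-1}\|_\infty)$. It then suffers a convex $1$-Lipschitz function of its prediction on one instance. It competes with the best fixed member of $\mathcal Y$.

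**Corollary 3 (online regression).** *For every concave cost, the minimax regret of online regression is $\tilde\Theta(\Lambda)$, with $m_D$ in (2) replaced by the sequential fat-shattering dimension of $\mathcal Y$. The hidden factors do not depend on $d$ or $|\mathcal Y|$.*

## 7 Conclusion and future work

One scale-sensitive dimension determines the dynamic regret, up to logarithms, for every convex decision set and every concave switching cost. It also determines the rates of OA and OCO for all powers $0\le\sigma\le2$.

It remains open to remove the logarithmic gap and to attain the rate efficiently. We have also measured Lipschitz continuity and switching in the same norm. This is no restriction for a fixed fee, but other costs in two unrelated norms may require a different dimension.

## References

[1] Y. Zhao, Q. Zhao, X. Zhang, E. Zhu, X. Liu, J. Yin. Understand dynamic regret with switching cost for online decision making. arXiv:1911.12595, 2019.

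[2] A. Blum, C. Burch. On-line learning and the metrical task system problem. *Machine Learning*, 2000.

[3] A. Daniely, Y. Mansour. Competitive ratio versus regret minimization: achieving the best of both worlds. *ALT*, 2019.

[4] M. Sellke. Chasing convex bodies optimally. *SODA*, 2020.

[5] N. Christianson. A linear lower bound for convex body chasing in every norm. arXiv:2610.32670, 2026.

[6] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

[7] N. Chen, G. Goel, A. Wierman. Smoothed online convex optimization in high dimensions via online balanced descent. *COLT*, 2018.

[8] L. Zhang, W. Jiang, S. Lu, T. Yang. Revisiting smoothed online learning. *NeurIPS*, 2021.

[9] L. Zhang, L. He, W. Jiang, S. Lu. Revisiting smoothed online learning: competitive ratio, dynamic regret with switching cost, and best of both worlds. arXiv:2610.24370, 2026.

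[10] A. Kalai, S. Vempala. Efficient algorithms for online decision problems. *JCSS*, 2005.

[11] S. Geulen, B. Vöcking, M. Winkler. Regret minimization for online buffering problems using the weighted majority algorithm. *COLT*, 2010.

[12] U. Sherman, T. Koren. Lazy OCO: online convex optimization on a switching budget. *COLT*, 2021.

[13] N. Agarwal, S. Kale, K. Singh, A. Thakurta. Improved differentially private and lazy online convex optimization. arXiv:2312.11534, 2023.

[14] N. Mhaisen, G. Iosifidis. Dynamic regret in online convex optimization with indicator switching costs. arXiv:2609.30556, 2026.

[15] A. Rakhlin, K. Sridharan, A. Tewari. Online learning via sequential complexities. *JMLR*, 2015.

[16] N. Srebro, K. Sridharan, A. Tewari. On the universality of online mirror descent. *NIPS*, 2011.

[17] Z. Jia, Y. Polyanskiy, A. Rakhlin. A gapped scale-sensitive dimension and lower bounds for offset Rademacher complexity. arXiv:2509.20618, 2025.

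[18] S. Ben-David, D. Pál, S. Shalev-Shwartz. Agnostic online learning. *COLT*, 2009.

[19] A. Rakhlin, K. Sridharan. Online nonparametric regression. *COLT*, 2014.

[20] J. Abernethy, A. Agarwal, P. Bartlett, A. Rakhlin. A stochastic view of optimal regret through minimax duality. *COLT*, 2009.

[21] S. Bubeck, O. Dekel, T. Koren, Y. Peres. Bandit convex optimization: $\sqrt T$ regret in one dimension. *COLT*, 2015.

[22] C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. *STOC*, 2010.

[23] Y. Wang, W. Yang, S. Yang, W. Jiang, Y. Wan, L. Zhang. From switching to dynamic regret: a simple reduction via unbiased random sequences. arXiv:2609.20968, 2026.

## Proofs

A *predictor* maps each finite sequence $g_1,\dots,g_i$ in the dual unit ball to a number $z_i$.

**Lemma 1.** *Let $0<\gamma\le1$ and $m=m_D(\gamma)<\infty$. For every $n$ there is a family of at most $(1+3n/\gamma)^m$ predictors with the following property. For all $g_1,\dots,g_n$ and all $y\in\mathcal L_D^n$, some member satisfies $|z_i-\langle g_i,y_i\rangle|\le2\gamma$ for every $i$.*

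*Proof.* A state $(x,a)\in\mathcal X\times[0,D]$ records a position and a remaining budget. For a set $V$ of states, consider the $\gamma$-trees in which each branch has a witness $y$ and a state $(y_0,a)\in V$ with $\sum_{i\ge1}\|y_i-y_{i-1}\|\le a$. Let $\dim V$ be their largest depth, and put $\dim\emptyset=-1$. Then $V_0=\mathcal X\times\{D\}$ has dimension $m$.

Call the intervals $[2\gamma j,2\gamma(j+1)]$, $j\in\mathbb Z$, *bins*. At most $3/\gamma$ bins meet the range of a given $g$ on $\mathcal X$. For a bin $I$, put

$$V[g,I]=\big\{(x,\,a-\|x-x'\|):\ (x',a)\in V,\ x\in\mathcal X,\ \|x-x'\|\le a,\ \langle g,x\rangle\in I\big\}.$$

The triangle inequality gives $\dim V[g,I]\le\dim V$. For nonempty $V$, call $I$ *full* if equality holds.

Two disjoint bins cannot both be full. Otherwise, let $\alpha$ be the midpoint of the gap between them, and let $2\omega\ge2\gamma$ be its length. Joining their two trees under the root $(g,\alpha,\omega)$ would give a tree of depth $\dim V+1$ for $V$. Hence the full bins, if there are any, have a common point.

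Each predictor starts with $V=V_0$. On input $g$ it outputs such a common point, or $0$ if no bin is full. It is specified by at most $m$ rounds and one bin index for each of them. In those rounds it replaces $V$ by $V[g,I]$ and outputs the midpoint of $I$ instead. There are at most $(1+3n/\gamma)^m$ specifications.

Given $y$, update exactly when the default output would err by more than $2\gamma$, using a bin that contains $\langle g_i,y_i\rangle$. That bin is not full, so the dimension drops. The new set contains $y_i$ with enough budget for the rest of the path, so it is nonempty. At most $m$ updates therefore occur. ∎

We also use a converse, which we call *the counting argument*. At the node where two branches of a shattered tree split, their witnesses have values at least $2\gamma$ apart. One predictor cannot have error less than $\gamma$ along both branches.

This argument does not use the upper limit $3\omega_i$. With Lemma 1, it gives, for the usual dimension $\mathrm{fat}_D$ and $1/T\le\gamma\le1/2$,

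$$m_D(\gamma)\le\mathrm{fat}_D(\gamma),\qquad\min\{T,\mathrm{fat}_D(\gamma)\}\lesssim L\,m_D(\gamma/4).\tag{4}$$

Truncating the dimension at $T$ does not change (2), and scales below $1/T$ contribute at most $1\le2\Lambda$. This proves the claim in Section 4.2.

Put $Q=\Lambda^2/T$. By (2) and (3),

$$\gamma\psi(\gamma)m_D(\gamma)\le Q\quad\text{and}\quad D\psi(\gamma)\le2Q\qquad\text{for }\Lambda/T<\gamma\le1/2.\tag{5}$$

In Lemmas 2–5 we fix $\beta$ with $64\Lambda/T\le\beta\le1/2$, so that $\log(1/\beta)\lesssim L$. With $C_0$ a sufficiently large absolute constant, define

$$\Gamma(u,b)=\frac{C_0L^3Q}{u\,\psi(b/u)}\qquad(0<u\le1,\ b\ge\beta).$$

**Lemma 2.** *Let $\mathcal G_0\subseteq\dots\subseteq\mathcal G_n$, with $n\le T$, be a filtration on a finite probability space. Let $v\in\mathcal L_D^n$ be a random path, not necessarily adapted. Let $h_i(x)=\chi_i(\langle g_i,x\rangle)$, where $(g_i,\chi_i)$ is $\mathcal G_i$-measurable, $\|g_i\|_*\le1$, $\chi_i$ is nonnegative and $1$-Lipschitz, and $h_i\le1$ on $\mathcal X$. Put $\bar h_i(x)=\mathbb E[h_i(x)\mid\mathcal G_{i-1}]$, $e_i=\mathbf 1\{\chi_i\not\equiv0\}$, and*

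$$A=\mathbb E\sum_ih_i(v_i),\qquad\bar A=\mathbb E\sum_i\bar h_i(v_i),\qquad N=\mathbb E\sum_ie_i.$$

*Then $|A-\bar A|\le uA+bN+\Gamma(u,b)$ for all $0<u\le1$ and $b\ge\beta$.*

*Proof.* **Chaining.** Suppose first that $(g_i,\chi_i)$ is a function of independent fair signs $\epsilon_1,\dots,\epsilon_{i-1}$. We claim that

$$\mathbb E\sup_{v\in\mathcal L_D^n}\sum_i\Big[\epsilon_ih_i(v_i)-\frac u4h_i(v_i)-\frac b4e_i\Big]\le\frac{\Gamma(u,b)}4.\tag{6}$$

Put $\gamma_j=2^{-j}$, and choose $J\lesssim L$ with $\beta/64<\gamma_J\le\beta/32$. Then (5) applies to $\gamma_1,\dots,\gamma_J$. Given the signs and $v$, take a predictor $z^j$ from Lemma 1 that is accurate at scale $\gamma_j$. Set

$$\hat h_i^0=0,\qquad\hat h_i^j=\big(\chi_i(z_i^j)-2\gamma_j\big)_+,\qquad\delta_i^j=\hat h_i^j-\hat h_i^{j-1}.$$

We have $(h_i(v_i)-4\gamma_j)_+\le\hat h_i^j\le h_i(v_i)$ for $0\le j\le J$. It follows that

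$$|\delta_i^j|\le\min\{h_i(v_i),8\gamma_j\},\qquad|h_i(v_i)-\hat h_i^J|\le be_i/8.$$

Let $\theta_j=J^{-1}\max\{u/(16\gamma_j),\ b/(256\gamma_j^2)\}$. Then

$$\frac{\theta_j}2(\delta_i^j)^2\le\frac1J\Big(\frac u4h_i(v_i)+\frac b8e_i\Big).$$

The sum in (6) is therefore at most $\sum_{j=1}^J\sum_i[\epsilon_i\delta_i^j-\theta_j(\delta_i^j)^2/2]$.

The sequence $\delta^j$ is determined by at most two predictors. It thus belongs to a fixed family $W_j$ of predictable sequences with $\ln|W_j|\lesssim Lm_D(\gamma_j)$. Every predictable $\delta$ satisfies $\mathbb E\exp\sum_i(\theta\epsilon_i\delta_i-\theta^2\delta_i^2/2)\le1$. Hence the expected maximum of the $j$-th sum over $W_j$ is at most $\ln|W_j|/\theta_j$. By (1),

$$\frac1{\theta_j}\le256J\,\frac{\gamma_j}b\min\Big\{\frac bu,\gamma_j\Big\}\le256J\,\frac{\gamma_j\psi(\gamma_j)}{u\,\psi(b/u)}.$$

Applying (5) and summing over $j$ proves (6).

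**Symmetrization.** Generate the original process as follows. Draw an atom of $\mathcal G_0$. Given the current atom of $\mathcal G_{i-1}$, draw two conditionally independent atoms of $\mathcal G_i$, with functions $h_i^+$ and $h_i^-$. A fair sign $\epsilon_i$ selects the one with which to continue. At the end, draw $v$ conditionally on the selected atom of $\mathcal G_n$.

The selected process has the original law. Conditionally on all of it, including $v$, the function rejected at step $i$ has mean $\bar h_i$. Hence

$$A-\bar A=\mathbb E\sum_i\epsilon_i(h_i^+-h_i^-)(v_i),\qquad A+\bar A=\mathbb E\sum_i(h_i^++h_i^-)(v_i),\qquad\mathbb E\sum_ie_i^\pm=N.$$

Realize the draws by uniform variables independent of the signs, and condition on these variables. Each $h_i^\pm$ is then a function of the earlier signs. Apply (6) to $h^+$ and to $h^-$, with signs $\epsilon$ or $-\epsilon$ as needed. This gives

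$$|A-\bar A|\le\tfrac u4(A+\bar A)+\tfrac b2N+\tfrac12\Gamma(u,b).$$

Substitute $\bar A\le A+|A-\bar A|$ and rearrange. ∎

The next three lemmas concern the Bayesian setting of Section 4.3. We put $\mathcal H_t=\mathcal H_T$ and $y_t=y_T$ for $t>T$.

**Lemma 3.** *Condition on $\mathcal H_t$. Let $\nu$ be a mean-zero random vector with values in $\frac14Z_t$. Then $X_t+\nu\in\mathcal X$, and $\mathbb Ef(X_t+\nu)\le\mathbb Ef(y_t)$ for every convex $f$ on $\mathcal X$.*

*Proof.* Write $z\in\frac12Z_t$ as $\mathbb E[\zeta(y_t-X_t)]$ with $|\zeta|\le1/2$. Centering $\zeta$ leaves $z$ unchanged and gives $\mathbb E\zeta=0$ and $|\zeta|\le1$. Then $1\pm\zeta$ are probability densities, and $X_t\pm z=\mathbb E[(1\pm\zeta)y_t]\in\mathcal X$. Jensen's inequality yields

$$f(X_t+z)+f(X_t-z)\le2\,\mathbb Ef(y_t).$$

Let $\nu'$ be an independent copy of $\nu$. The vector $\nu-\nu'$ is symmetric and lies in $\frac12Z_t$. Therefore $\mathbb Ef(X_t+\nu)\le\mathbb Ef(X_t+\nu-\nu')\le\mathbb Ef(y_t)$. ∎

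**Lemma 4.** *Fix an integer $\ell\ge1$, $0<u\le1$ and $b\ge\beta$. For positive multiples $s\le T$ of $\ell$, let $\rho_s$ be the distance from $X_s-X_{s-\ell}$ to $uZ_s$. Then*

$$S:=\mathbb E\sum_s\rho_s\mathbf 1\{\rho_s>4b\}\le4D+4\Gamma(u,b).$$

*Proof.* If $\rho_s>4b$, duality gives an $\mathcal H_s$-measurable $g_s$ with $\|g_s\|_*\le1$ and

$$\rho_s=\langle g_s,X_s-X_{s-\ell}\rangle-u|g_s|_s.$$

Otherwise put $g_s=0$. Let $N$ be the expected number of $s$ with $\rho_s>4b$, so that $4bN\le S$. Put $H=\mathbb E\sum_s|g_s|_s$ and $a_s(x)=\langle g_s,x-X_s\rangle$.

Apply Lemma 2 with $\mathcal G_i=\mathcal H_{i\ell}$ and $v_i=y_{(i-1)\ell}$, once to the positive parts of the $a_{i\ell}$ and once to their negative parts. Take $\chi_i=0$ when $g_{i\ell}=0$. Denote the resulting quantities by $A_\pm$ and $\bar A_\pm$.

Given $\mathcal H_s$, the variable $a_s(y_s)$ has mean zero, so each of its two parts has mean $|g_s|_s/2$. Since $\sum_s\|y_s-y_{s-\ell}\|\le D$, we get $|A_\pm-H/2|\le D$.

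The function $\bar a_s=\mathbb E[a_s\mid\mathcal H_{s-\ell}]$ is affine and $\mathcal H_{s-\ell}$-measurable. Thus $\mathbb E\bar a_s(y_{s-\ell})=\mathbb E\bar a_s(X_{s-\ell})=\mathbb Ea_s(X_{s-\ell})$. Writing $\Gamma=\Gamma(u,b)$, we obtain

$$\begin{aligned}S+uH=\bar A_--\bar A_+&\le(1+u)A_--(1-u)A_++2bN+2\Gamma\\&\le uH+2D+S/2+2\Gamma.\end{aligned}$$

Rearranging proves the lemma. ∎

**Lemma 5.** *Fix an integer $\ell\ge1$ and $r\ge\beta$. Let $N$ be the expected number of positive multiples $s\le T$ of $\ell$ such that $Z_s\not\subseteq4Z_t+4rB$ for some $s\le t<s+\ell$. Then $rN\le2D+\Gamma(1,r)$.*

*Proof.* For such an $s$, let $\tau$ be the first such $t$. Separation gives a functional $g$, determined at time $\tau$, with $\|g\|_*=1$ and

$$|g|_s>4|g|_\tau+4r.$$

Here $|g|_s$ is the support function of $Z_s$ at the realized $g$. For $s=i\ell$, put $h_i(x)=|\langle g,x-X_\tau\rangle|$, or $h_i=0$ if there is no such $\tau$. We use Lemma 2 with $\mathcal G_i=\mathcal H_{(i+1)\ell}$ and $v_i=y_{i\ell}$.

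Let $H$ be the expected sum of the values $|g|_\tau$. Each $\tau$ is a stopping time, and the intervals $[s,\tau]$ are disjoint. Replacing $y_s$ by $y_\tau$ therefore shows that $A\le H+D$.

Let $\pi_s$ be the law of $y_s$ given $\mathcal H_s$. Then $\mathbb E\bar h_i(y_s)=\mathbb E\int h_i\,d\pi_s$. Any real random variable $W$ and constant $c$ satisfy $\mathbb E|W-\mathbb EW|\le2\mathbb E|W-c|$. Hence $\int h_i\,d\pi_s\ge|g|_s/2$ whenever $\tau$ exists, and so $\bar A\ge2H+2rN$.

Lemma 2 with $u=1$ and $b=r$ gives $\bar A\le2(H+D)+rN+\Gamma(1,r)$. Comparing the two bounds finishes the proof. ∎

### Proof of Theorem 1

Suppose first that $D$ is known, and put $\beta=64L^{5/2}\Lambda/T$. If $\beta>1/2$, never moving gives regret at most $T\le2\beta T$, which suffices. Otherwise fix a prior and run Algorithm 1. Note that $M\lesssim L^2$.

**Step 1: operating cost.** The integers $s\ge1$ with $s\le t<s+\ell(s)$ are $t$ and the positive numbers obtained by repeatedly clearing its lowest nonzero binary digit. Therefore

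$$X_t=X_0+\sum_{s\le t<s+\ell(s)}\Delta_s,\qquad\Delta_s=\sum_{k=0}^Kw_{s,k}+P_{s,K},\qquad\|P_{s,K}\|\le\beta.$$

At most $M$ pairs $(s,k)$ occur in this expansion.

Call a live piece *random* at time $t$ if it has not failed and $q_k<1$. Every other live piece has multiplier $1$. A random piece has $k\ge1$, and so

$$w_{s,k}\in3u_kZ_s\subseteq12u_kZ_t+12\beta B.$$

Choose an $\mathcal H_t$-measurable $z_{s,k,t}\in12u_kZ_t$ within distance $12\beta$ of $w_{s,k}$. With both sums taken over the random pieces, put

$$\nu_t=\sum\Big(\frac{\xi_{s,k}}{q_k}-1\Big)z_{s,k,t},\qquad\varepsilon_t=9M\beta+12\beta\sum\Big|\frac{\xi_{s,k}}{q_k}-1\Big|.$$

Given $\mathcal H_t$, the vector $\nu_t$ has mean zero. Each of its terms lies in $(12u_k/q_k)Z_t=Z_t/(4M)$, so $\nu_t\in\frac14Z_t$.

The discarded pieces and the vectors $P_{s,K}$ have total norm at most $9M\beta$. Hence $\|Y_t-X_t-\nu_t\|\le\varepsilon_t$. By Lemma 3, $X_t+\nu_t\in\mathcal X$, and thus

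$$\|x_t-Y_t\|\le\varepsilon_t,\qquad\|x_t-X_t-\nu_t\|\le2\varepsilon_t.$$

The coins are independent of each other and of the losses, and $\mathbb E|\xi_{s,k}/q_k-1|\le2$. For any $(s,k)$, it follows that

$$\mathbb E[\varepsilon_t\mid\mathcal H_T]\le33M\beta,\qquad\mathbb E[\varepsilon_t\mid\mathcal H_T,\xi_{s,k}]\le33M\beta+12\beta\,\xi_{s,k}/q_k.\tag{7}$$

Since $f_t$ is $\mathcal H_t$-measurable, Lemma 3 gives

$$\mathbb Ef_t(x_t)\le\mathbb Ef_t(y_t)+66M\beta.\tag{8}$$

**Step 2: switching cost.** If no multiplier changes in round $t$, then $x_t=x_{t-1}$. Otherwise, by subadditivity, $\psi(\|x_t-x_{t-1}\|)$ is covered by charging

$$\psi\big(|\mu_{s,k,t}-\mu_{s,k,t-1}|\,\|w_{s,k}\|+\varepsilon_t+\varepsilon_{t-1}\big)$$

to each piece whose multiplier changes. Here $\varepsilon_0=0$.

Condition on $\mathcal H_T$ and fix a kept piece. Write $w=\|w_{s,k}\|>8\beta$ and $\kappa_k=\psi(r_k)/r_k$. Once its own coin is also fixed, the times at which its multiplier changes are determined. We may therefore average over the other coins using (7) and the concavity of $\psi$.

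- If $\xi_{s,k}=1$, there are at most three changes. Each has expected charge at most $\psi(13Mw/q_k)$.
- If $\xi_{s,k}=0$, there is no change unless the piece fails. In that case there are at most two, each with expected charge at most $\psi(13Mw)$.

We have $q_k\le48M\beta/r_k\le6Mw/r_k$. Hence (1) gives

$$q_k\psi(13Mw/q_k)\le q_k\psi(r_k)+13M\kappa_kw\le19M\kappa_kw,\qquad\psi(13Mw)\le\psi(r_k)+13M\kappa_kw.$$

The expected charge of the piece is thus at most

$$83M\kappa_kw+2\psi(r_k)\mathbf 1\{\text{the piece fails}\}.\tag{9}$$

Group the pieces into $M$ classes according to $(\ell(s),k)$. Let $\rho_{s,k}$ be the distance from $\Delta_s$ to $u_kZ_s$. It is nondecreasing in $k$, so $\|w_{s,k}\|\le2\rho_{s,k}$. In particular, a kept piece has $\rho_{s,k}>4\beta$. By (5), we also have $\kappa_kD\le D\psi(\beta)/\beta\le2Q/\beta$. Within one class, Lemmas 4 and 5 now give

$$\kappa_k\,\mathbb E\sum_{\text{kept}}\|w_{s,k}\|\le8\kappa_k\big(D+\Gamma(u_k,\beta)\big)\lesssim L^3Q/\beta,$$

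$$\psi(r_k)\,\mathbb E\,\#\{\text{failures}\}\le\kappa_k\big(2D+\Gamma(1,r_k)\big)\lesssim L^3Q/\beta.$$

Summing (9) over all classes yields

$$\mathbb E\sum_t\psi(\|x_t-x_{t-1}\|)\lesssim M^2L^3Q/\beta\lesssim L^7Q/\beta.\tag{10}$$

**Step 3: from a prior to the worst case.** Playing $x_{t-1}$ in round $t$ is an OCO method, and $f_t(x_{t-1})\le f_t(x_t)+\psi(\|x_t-x_{t-1}\|)$. Measure regret by the left side of Theorem 1. By (8) and (10), its average under any prior is at most a number

$$R\lesssim L^2\beta T+L^7Q/\beta\lesssim L^{9/2}\Lambda.$$

Normalize each loss to have minimum zero. By the Arzelà–Ascoli theorem, the normalized losses have a finite $1/T$-net $\mathcal N$ in the uniform norm. For each sequence in $\mathcal N^T$, fix a comparator in $\mathcal L_D^T$ of least operating cost.

Every deterministic method now has a regret vector indexed by the finite set $\mathcal N^T$. For each prior on this set, some such vector has average at most $R$, as we see by fixing the coins. By the separating hyperplane theorem, some finite mixture of deterministic methods has every coordinate at most $R+1$. Running this mixture on losses rounded to $\mathcal N$ gives regret at most $R+3$ on every sequence.

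**Step 4: unknown $D$.** Put $\lambda=\psi(1)\ge1$. If $\lambda>T$, then $\Lambda\ge T/2$ by (3), and never moving suffices. Otherwise run the method above for each of the $n=T^2+1$ budgets $0,1/T,\dots,T$.

Every path has length at most $T$, so we may assume $D\le T$. Stopping a polygonal path of length at most $D$ at length $\lfloor TD\rfloor/T$ changes its operating cost by at most $1$. Since $\Lambda$ is nondecreasing in $D$, one of the $n$ methods has regret $R'\lesssim L^{9/2}\Lambda$.

We combine the methods as in [11]. Let $c_{t,i}\in[0,2\lambda]$ be the normalized loss plus the $\psi$-cost of method $i$ in round $t$. Put $C_i=\sum_tc_{t,i}$ and $\eta=1/(4\sqrt{\lambda T})$. Start with equal weights and follow a uniformly random method. After round $t$, multiply weight $i$ by $1-\eta c_{t,i}$. Keep following the current method $i$ with probability $1-\eta c_{t,i}$, and otherwise redraw in proportion to the new weights.

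Condition on the randomness of the $n$ methods. By induction, the followed index is distributed in proportion to the weights. Let $\hat C$ be the expected sum of the followed costs. The expected number of redraws is at most $\eta\hat C$, and each adds at most $\lambda$ to the cost. Comparing the total weight with weight $i$, and using $-\ln(1-a)\le a+a^2$ on $[0,1/2]$, gives

$$\hat C\le(1+2\lambda\eta)C_i+\eta^{-1}\ln n.$$

The total expected cost is therefore at most $(1+4\lambda\eta)C_i+2\eta^{-1}\ln n$. For the method with regret $R'$ we have $\mathbb EC_i\le T+R'$. The combined regret is thus at most $2R'+O(L\sqrt{\lambda T})$, and $\sqrt{\lambda T}\le2\Lambda$ by (3). ∎

### Proof of Theorem 2

**Step 1: the bound from one tree.** Suppose a $\gamma$-tree of depth $m\ge1$ is shattered. We show that the minimax regret is at least

$$c_1\min\big\{\gamma T,\sqrt{T\gamma\psi(\gamma)m}\big\}-D\psi(\gamma)/\gamma\tag{11}$$

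for an absolute constant $c_1>0$. For the two-point tree, the last term can be omitted.

Choose the block length $\ell=\min\{T,1+\lfloor\phi(\gamma)/\gamma\rfloor\}$ in OCO, and $\ell=\min\{T,\lfloor\phi(\gamma)/\gamma\rfloor\}$ in OA. In OA, the assumption $\phi(1)\ge1$ gives $\phi(\gamma)\ge\gamma$. In both settings, either $\ell=T$ or $\gamma\ell\ge\psi(\gamma)/3$. With $k_0=132^2$, put

$$n=\max\big\{1,\min\{m,\lfloor T/(k_0\ell)\rfloor\}\big\},\qquad k=\lfloor T/(n\ell)\rfloor.$$

The adversary descends through $n$ nodes and spends $k$ blocks of $\ell$ rounds at each. At a node $(g,\alpha,\omega)$, write $z(x)=\langle g,x\rangle-\alpha$. Each block has a fresh fair sign $\epsilon$ and repeats the convex $1$-Lipschitz loss

$$f(x)=\frac\gamma{6\omega}\big(|z(x)-3\epsilon\omega|-3\omega\big).$$

After the $k$ blocks, the adversary moves to the child given by the majority sign, with ties broken arbitrarily. Any remaining rounds have zero loss. The sequence does not depend on the learner.

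*The learner.* Let $\bar z(x)$ be $\gamma/(6\omega)$ times the truncation of $z(x)$ to $[-3\omega,3\omega]$. Then $f\ge-\epsilon\bar z$, with equality where $|z|\le3\omega$. Moreover,

$$|\bar z(x)-\bar z(x')|\le\min\{\gamma,\|x-x'\|\}.$$

Let $x^\circ$ be the last decision made before the sign of the block is revealed. At most $\phi(\gamma)/\gamma$ decisions of the block come after it. Let $\delta$ be their largest distance from $x^\circ$, or $0$ if there are none. By subadditivity, they incur switching cost at least $\phi(\delta)$. By (1), the total cost of the block is at least

$$-\epsilon\ell\bar z(x^\circ)-\frac{\phi(\gamma)}\gamma\min\{\gamma,\delta\}+\phi(\delta)\ \ge\ -\epsilon\ell\bar z(x^\circ).$$

The right side has mean zero. The learner's expected total cost is therefore nonnegative.

*The comparator.* Take a witness $y$ of a branch that extends the realized one, and hold $y_i$ throughout the $i$-th node. Its operating cost there is at most $-\gamma\ell|\Sigma|/6$, where $\Sigma$ is the sum of the $k$ signs. Comparing second and fourth moments gives $\mathbb E|\Sigma|\ge\sqrt{k/3}$. The expected operating cost is thus at most $-n\gamma\ell\sqrt k/11$.

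By (1), the comparator's switching cost is at most $(n-1)\psi(\gamma)+D\psi(\gamma)/\gamma$. For the two-point tree it is at most $2(n-1)\psi(\gamma)$. If $n\ge2$, then $k\ge k_0$ and $\ell<T$, so

$$2(n-1)\psi(\gamma)\le6n\gamma\ell\le n\gamma\ell\sqrt k/22.$$

Apart from the term $D\psi(\gamma)/\gamma$, the expected regret is therefore at least $n\gamma\ell\sqrt k/22\gtrsim\gamma\sqrt{n\ell T}$. Finally, $n\ell\ge\min\{m\psi(\gamma)/(3\gamma),\,T/(2k_0)\}$. This proves (11).

**Step 2: choosing the tree.** Choose a tree for which the minimum in (11) is at least $\Lambda/2$. Its scale is at least $\gamma_0=\Lambda/(2T)$. If $D\psi(\gamma_0)/\gamma_0\le c_1\Lambda/4$, then (11) is at least $c_1\Lambda/4$.

Otherwise use the two-point tree at scale $\gamma_0$, whose depth is at least $D/(2\gamma_0)$. It gives regret at least

$$c_1\min\Big\{\frac\Lambda2,\sqrt{\frac{TD\psi(\gamma_0)}2}\Big\}\ge c_1\min\Big\{\frac12,\frac{\sqrt{c_1}}4\Big\}\Lambda.\qquad∎$$

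### Proof of Theorem 3

Since $0\le r^\sigma\le r$ on $[0,1]$, the OCO bounds follow from Theorems 1 and 2 applied with $\phi=0$. For OA, put $R=T(\Lambda_0/T)^\sigma$. By (2) and (3), $1/4\le R\le T$.

**Upper bound.** Use the lemmas with $\psi(r)=r$ and $\beta=64\Lambda_0/T$. If $\beta>1/2$, never moving suffices. Otherwise, given a prior, play $X_t$. Its expected operating cost is at most that of the comparator.

For $\beta\le b\le1/2$, apply Lemma 4 with $\ell=1$ and $u=b$. Since $bZ_t\subseteq bB$, a step longer than $5b$ has $\rho_t>4b$. By (5), $D\le2Q/b$. The expected number of such steps is therefore $O(L^3Q/b^2)$. Summing over the values $b=2^j\beta\le1/2$ gives

$$\mathbb E\sum_t\|X_t-X_{t-1}\|^\sigma\lesssim T\beta^\sigma+L^4Q\beta^{\sigma-2}\lesssim L^4R.$$

The minimax argument in Step 3 of Theorem 1, without the delay, completes the bound.

**Lower bound.** Use the adversary of Theorem 2 with $\ell=1$, $n$ nodes and $k$ rounds per node. Multiply its losses by $a^{\sigma-1}$, where $a=\gamma/(22\sqrt k)$. The comparator's expected operating cost is at most $-2ka^\sigma$ per node. In each of these rounds, comparison with $x_{t-1}$ shows that the learner's expected cost is at least

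$$\min_{\delta\ge0}\big(\delta^\sigma-a^{\sigma-1}\delta\big)\ge-a^\sigma.$$

Before the comparator pays for switching, the regret is thus at least $ka^\sigma$ per node. We use this in two ways.

First, take a tree of depth $m$ that attains at least $\Lambda_0/2$ in (2), with $n=\min\{m,T\}$ and $k=\lfloor T/n\rfloor$. Then $nk\ge T/2$ and $a\gtrsim\Lambda_0/T$. The comparator pays at most $D$ for switching. Hence $\mathcal R^{\rm OA}\ge c_2R-D$ for an absolute constant $c_2>0$.

Second, take the two-point tree with $\gamma=1/2$ and $k=4\cdot44^4$. After each node, insert $k$ rounds of zero loss, during which the comparator travels in equal steps. The regret per node is at least

$$k^{1-\sigma/2}/44^2-k^{1-\sigma}\ge1/(2\cdot44^2).$$

There is room for $\min\{1+\lfloor D\rfloor,\lfloor T/(2k)\rfloor\}$ nodes. If $T<2k$, use a single node with a single round instead. In both cases, $\mathcal R^{\rm OA}\gtrsim\min\{1+D,T\}$.

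The first bound gives $\mathcal R^{\rm OA}\gtrsim R$ when $D\le c_2R/2$, and the second gives it otherwise. ∎

### Proof of Corollary 1

Here $\gamma^\sigma\le\psi(\gamma)\le2\gamma^\sigma$, so the second term in (2) is $\tilde\Theta(\sqrt{T\gamma^{1+\sigma-p}})$. If $p\le1+\sigma$, the supremum is $\tilde\Theta(\sqrt T)$. Otherwise the two terms balance at $\gamma\asymp T^{-1/(p+1-\sigma)}$. ∎

### Proof of Corollary 2

**Lower bound.** Let $n=\min\{d,\lfloor(2\gamma)^{-p}\rfloor\}$. The points $\gamma(\epsilon_1,\dots,\epsilon_n,0,\dots,0)$ lie in $\mathcal X$ and shatter a tree of coordinate functionals. Stacking $1+\lfloor D\rfloor$ copies gives $m_D(\gamma)\ge(1+\lfloor D\rfloor)n$. Now evaluate (2) at

$$2\gamma=\max\big\{d^{-1/p},\ ((1+D)/T)^{1/(p+1-\sigma)}\big\}.$$

**Upper bound.** First consider a $\gamma$-tree of depth $m$ shattered with $D=0$. Its witnesses are $2\gamma$-separated, so comparing volumes gives $2^m\le(1+1/\gamma)^d$.

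Let $p'=p/(p-1)\le2$. Clarkson's inequality states that $\|a+b\|_{p'}^{p'}+\|a-b\|_{p'}^{p'}\le2\|a\|_{p'}^{p'}+2\|b\|_{p'}^{p'}$. Applying it along a random branch gives

$$\gamma m\le\tfrac12\,\mathbb E\Big\|\sum_i\epsilon_ig_i\Big\|_{p'}\le\tfrac12m^{1/p'}.$$

Combining the two estimates,

$$\gamma\,m_0(\gamma)\le\log_2(1+1/\gamma)\min\{d^{1-1/p},\gamma^{1-p}\}.\tag{12}$$

Next consider a tree of depth $m\le T$ shattered with budget $D$, at a scale $\gamma\ge1/T$. Put $J=\lceil\log_2(4/\gamma)\rceil$. For a witness $y$ and $0\le j\le J$, group the rounds by the integer part of $2^j$ times the length travelled. This gives at most $1+2^jD$ intervals. On each interval, let $y^j$ equal the first value of $y$ there, and put $y^{-1}=0$.

Then $\|y_i-y_i^J\|\le\gamma/4$. The difference $y^j-y^{j-1}$ is constant on each interval of level $j$, with values in $2^{2-j}\mathcal X$. On each such interval, predict it by a rescaled predictor from Lemma 1, with $D=0$ and scale $\gamma_j=2^j\gamma/(32(J+1))$. The sum of the predictions over $j$ has error at most $\gamma/2$.

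A combined predictor is specified by the interval endpoints and one predictor per interval. The counting argument gives

$$m\lesssim L\sum_j(1+2^jD)\,m_0(\gamma_j),\qquad\text{hence}\qquad\gamma m\lesssim L^3(1+D)\max_j\gamma_jm_0(\gamma_j).$$

By (12), and since $1+\sigma\le p$,

$$\gamma^{1+\sigma}m=\tilde O\big((1+D)\min\{d^{1-(1+\sigma)/p},\gamma^{1+\sigma-p}\}\big).$$

Substituting into (2) gives the stated rate. ∎

### Proof of Corollary 3

Take $\mathcal X=\operatorname{conv}\mathcal Y$, the sup norm, and $D=0$. Let $m(\gamma)$ be the dimension of Definition 1 with witnesses restricted to $\mathcal Y$. Let $m'(\gamma)$ be the dimension when the functionals are also restricted to coordinates. Both are at least $1$ for $\gamma\le1/2$, because $\mathcal Y$ has diameter $1$.

For $D=0$, Lemmas 1–5 and Steps 1–3 of Theorem 1 do not use convexity of the comparator set. Restricting states and comparators to $\mathcal Y$ therefore gives the upper bound in terms of $m$. Step 1 of Theorem 2, applied to a tree of coordinates, uses only regression losses. It gives the lower bound in terms of $m'$.

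Lemma 1 holds with $m'$ when all queries are coordinates. Thus (4) relates $m'$ to the sequential fat-shattering dimension of $\mathcal Y$. It remains to prove that

$$\min\{T,m(\gamma)\}\lesssim L\,m'(\gamma/4)\qquad(1/T\le\gamma\le1/2).$$

We use Maurey's sampling argument. Take a shattered $\gamma$-tree of depth $n\le T$. Each of its functionals is a convex combination of signed coordinates. Approximate it by the average of $k=O(L/\gamma^2)$ independent samples from that combination.

By Hoeffding's inequality, with probability at least $1/2$ all $n$ values of a given witness along its branch are preserved to within $\gamma/4$. Fix samples for which this holds on at least half of the branches.

Along each such branch, feed the $nk$ sampled coordinates to the predictors of Lemma 1 at scale $\gamma/4$. For some predictor, the signed averages of its outputs approximate the original values to within $3\gamma/4<\gamma$. The counting argument gives

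$$2^{n-1}\le(1+12nk/\gamma)^{m'(\gamma/4)},$$

and so $n\lesssim L\,m'(\gamma/4)$. ∎
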